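# Hopfield Networks Remember Beyond the Retrieval Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random patterns on a sphere the continuous modern Hopfield network can hold. Ramsauer et al. proved an exponential lower bound. Lucibello and Mézard derived a larger exponent $h(\lambda)$, where $\lambda$ is the scaled inverse temperature, and this is regarded as the exact threshold. We prove that the memories survive beyond it. The fixed points become shorter, but they keep the directions of the patterns up to an exponentially small error, and their basins keep a constant radius. All patterns are recalled up to the exponent $h(\max\{\lambda,2\sqrt{\lambda(\lambda-1)_+}\})$, and almost none above it. This is an exponential gain for every $\lambda>4/3$, and it approaches a factor $\sqrt2$ per dimension. The price is that recall needs exponentially many updates. If every pattern must have its own centered sphere of attraction, we find the capacity up to a factor $1+o(1)$.

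## 1 Introduction

An associative memory is judged by how many patterns it can hold as attractors. The binary network of Hopfield (1982) holds on the order of $d/\ln d$ random patterns in dimension $d$ without error (McEliece et al., 1987). Polynomial interactions raise this to a power of $d$ (Krotov & Hopfield, 2016), and exponential interactions make it exponential (Demircigil et al., 2017). Ramsauer et al. (2021) introduced a continuous version whose update is softmax attention. Their Theorem 3 treats random patterns of norm $K\sqrt{d-1}$ at inverse temperature $\beta$. With $\lambda=\beta K^2$, it stores $e^{(\alpha_0+o(1))d}$ patterns, where $\alpha_0=\frac14W_0(2\lambda/5)$ and $W_0$ is the Lambert function.

**Contribution of this work:** (i) the exact exponent $\alpha_*$ up to which this network recalls random patterns, with a matching converse; (ii) storage in the sense of Ramsauer et al. at loads exponentially above the best known threshold; (iii) the asymptotically exact capacity under the strictest reading of their definition.

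The closest earlier work is by Lucibello & Mézard (2024). Using a random energy model, they derive the load $\alpha_1=h(\lambda)$ at which a pattern stops outweighing all others in the softmax. They find this value both for a typical pattern and for all patterns at once, and they expect the state to be driven toward the origin at higher loads. Petrova et al. (2026) extend the analysis to thermal noise and recover $\alpha_1$ at zero temperature. Hu et al. (2024) relate the capacity for optimally placed patterns to spherical codes. The fluctuations of such exponential sums at one fixed point of evaluation were analyzed by Bovier et al. (2002) and Biroli & Mézard (2024).

Our starting point is that a pattern does not need to outweigh the others. By rotational symmetry, their mean contribution is parallel to the state. It can shorten the state but cannot turn it. For $\lambda>1$ the shortening stops at a positive radius, and there the pattern competes only with the fluctuation around the mean. Comparing a signal with a standard deviation is classical for binary networks. Here we need the comparison uniformly over states and patterns, and we must show that the dynamics follows it on both sides of the threshold.

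## 2 Capacity of Modern Hopfield Nets for Random Patterns

**Setting.** Put $n=d-1$ and $\kappa=\lambda n$, and divide patterns and states by $K\sqrt n$. The patterns $u_1,\dots,u_N$ are then independent and uniform on the unit sphere of $\mathbb R^d$. The update rule and, up to an affine change, the energy are
$$f(\xi)=\frac{\sum_j z_j(\xi)\,u_j}{Z(\xi)},\qquad \mathrm E(\xi)=\tfrac12\|\xi\|^2-\kappa^{-1}\ln Z(\xi),$$
where $z_j(\xi)=e^{\kappa u_j^T\xi}$ and $Z=\sum_jz_j$. Throughout, $\lambda>0$ is fixed and $d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. The *load* is $\alpha$ if $(\ln N)/n\to\alpha\in(0,\infty)$.

The first definition is that of Ramsauer et al. As in their paper, a sphere around a pattern is a closed ball.

**Definition 1 (Pattern Stored).** Let $S_1,\dots,S_N$ be pairwise disjoint spheres with $u_i\in S_i$. The pattern $u_i$ is *stored* if the iteration carries every point of $S_i$ to one and the same fixed point in $S_i$. The sphere is *centered* if its center is $u_i$.

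Their proofs use centered spheres, and we treat both the centered and the general case. All patterns have the same known norm, so a pattern is determined by its direction. This suggests a second notion, which does not depend on how spheres can be packed.

**Definition 2 (Pattern Recalled).** The pattern $u_i$ is *$(\delta,\epsilon)$-recalled* if there is a fixed point $u_i^*\ne0$ such that every $\xi$ with $\|\xi-u_i\|\le\delta$ converges to $u_i^*$, and $\big\|u_i^*/\|u_i^*\|-u_i\big\|\le\epsilon$.

The update rule is unchanged. Only its limit is normalized.

**The exact exponent.** For $x\ge0$ define
$$a(x)=\frac{2x}{1+\sqrt{1+4x^2}},\qquad h(x)=\frac{a(x)}{1+a(x)}-\frac12\ln\big(1-a(x)^2\big).$$
The function $h$ is strictly increasing, and $h(x)=\frac12\ln(ex)+o(1)$ as $x\to\infty$. Set
$$r_*=\sqrt{(1-1/\lambda)_+},\qquad s=\lambda r_*,\qquad \alpha_1=h(\lambda),\qquad \alpha_*=h(\max\{\lambda,2s\}).$$
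Our main result identifies $\alpha_*$ as the capacity.

**Theorem 1 (Exact Capacity).**

(a) If $\alpha<\alpha_*$ and $\alpha\ne\alpha_1$, there are $\delta,c>0$ such that w.h.p. all $N$ patterns are $(\delta,e^{-cn})$-recalled.

(b) If $\alpha>\alpha_*$, then for every fixed $\delta\in(0,1]$, w.h.p. only $o(N)$ patterns are $(\delta,\delta/4)$-recalled.

The two parts are proved in Appendices A.2 and A.3. We have $\alpha_*>\alpha_1$ exactly when $\lambda>4/3$, and $\alpha_*-\alpha_1\to\frac12\ln2$ as $\lambda\to\infty$.

**Fixed points and basins in the new phase.** For $\alpha_1<\alpha<\alpha_*$ put $b=1-(\alpha_*-\alpha)/(2s)$. Then $0<b<1$, because $\alpha_*=h(2s)<2s$. Define the convex cones
$$C_i(\epsilon)=\Big\{\xi:\ u_i^T\xi\ \ge\ \epsilon\|\xi\|+\max\big\{b\|\xi\|,\ \max_{j\ne i}u_j^T\xi\big\}\Big\}.$$
Up to the margin $\epsilon$, this is the part of the Voronoi cell of $u_i$ within angle $\arccos b$ of $u_i$.

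**Theorem 2 (Basins of Attraction).** Let $\alpha_1<\alpha<\alpha_*$ and $\epsilon>0$. There is $c>0$ such that w.h.p. every pattern $u_i$ has a fixed point $u_i^*$ with
$$\|u_i^*\|=r_*+o(1),\qquad \big\|u_i^*/\|u_i^*\|-u_i\big\|\le e^{-cn},$$
and every $\xi\in C_i(\epsilon)$ with $\epsilon\le\|\xi\|\le2$ converges to $u_i^*$.

The proof is in Appendix A.2. The query may be chosen by an adversary who knows all patterns.

**Storage above $\alpha_1$.** Fitting spheres into these cones gives storage in the sense of Definition 1. Put
$$\psi(k)=\min\Big\{\arccos b,\ \tfrac12\arcsin e^{-k\alpha}\Big\},\qquad \chi=\frac{1-\sqrt{r_*}}{1+\sqrt{r_*}}.$$

**Theorem 3 (Storage Beyond the Retrieval Threshold).** Let $\alpha_1<\alpha<\alpha_*$.

(a) If $\sin\psi(1)>1-r_*$, then w.h.p. there are centered spheres with which all but an exponentially small fraction of the patterns are stored.

(b) If $\tan\frac{\psi(2)}2\,\tan\frac{\psi(3/2)}2>\chi^2$, then w.h.p. there are spheres with which all patterns are stored, each pattern lying in the interior of its sphere.

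For all sufficiently large $\lambda$, both conditions hold whenever $\alpha_1<\alpha\le\alpha_*-1/\lambda$.

The proof is in Appendix A.4. The table compares the exponents, rounded down. Its first row is the example $\beta=1$, $K=3$ of Ramsauer et al.

| $\lambda$ | Ramsauer et al., $\alpha_0$ | Lucibello & Mézard, $\alpha_1$ | Theorem 3(b) | Theorem 3(a) | Theorem 1, $\alpha_*$ |
|---|---|---|---|---|---|
| 9 | 0.286 | 1.612 | 1.618 | 1.895 | 1.923 |
| 25 | 0.436 | 2.114 | 2.223 | 2.438 | 2.448 |
| 100 | 0.674 | 2.803 | 3.024 | 3.144 | 3.147 |

**All patterns in centered spheres.** Above $\alpha_1$ one cannot have both centered spheres and all patterns. The last theorem locates this transition within a factor $1+o(1)$. With $q=a(\lambda)$, put
$$N_c=\frac{\sqrt{1+q^2}}{e\,\lambda\,(1-q)^2}\cdot\frac{e^{\alpha_1(d-1)}}{d-1}.$$

**Theorem 4 (Capacity with Centered Spheres).** Fix $\lambda>0$ and $\eta\in(0,1)$.

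(a) If $N\le(1-\eta)N_c$, then w.h.p. all patterns are stored with centered spheres of radius $1/(\kappa(1-q))$.

(b) If $N\ge(1+\eta)N_c$, then w.h.p. every fixed point has norm at most $r_*+o(1)$, and no choice of centered spheres stores all patterns.

The proof is in Appendix A.5. Under this strictest reading, the capacity is therefore $(1+o(1))N_c$ for every fixed failure probability $p\in(0,1)$. Lucibello and Mézard require the unnormalized fixed point to approach the pattern. For that criterion, Theorem 4 confirms their exponent and supplies the prefactor.

**Limitations.** The results are asymptotic in $d$, and Theorem 1 does not treat the boundary loads $\alpha_1$ and $\alpha_*$. In the new phase an update turns a unit query by an exponentially small angle (Lemma A4). Correcting a constant error therefore takes exponentially many updates, so the additional memories are not available to a single attention layer.

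**Conclusion.** For $\lambda>4/3$ the network has two thresholds. At $\alpha_1$ the fixed points lose their full length and recall becomes slow. The memories themselves are lost only at $\alpha_*$.

## A Appendix

Section A.1 splits the update into a mean part and a fluctuation. Sections A.2 and A.3 treat loads below and above $\alpha_*$. Sections A.4 and A.5 concern Definition 1.

We write $\xi=rv$ with $r=\|\xi\|$ and $\|v\|=1$, and we take $n$ large. The constant $c>0$ may change from line to line. All constants and all $O$ and $o$ terms may depend on the fixed parameters, but they are uniform in $i$ and $\xi$.

### A.1 Mean and Fluctuation of the Update

#### A.1.1 Preliminaries

Convexity of $\ln Z$ gives $\mathrm E(f(\xi))\le\mathrm E(\xi)-\frac12\|f(\xi)-\xi\|^2$, and $f$ maps into the unit ball. Hence the energy does not increase along a trajectory, and every limit point is a fixed point. This is part of Theorem 2 of Ramsauer et al.

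The number $a=a(x)$ solves $a=x(1-a^2)$. It maximizes $xy+\frac12\ln(1-y^2)$ over $y$, and the maximum is $x-h(x)$. Thus $h'=1-a$, and $xh'(x)=a/(1+a)$ is increasing. So $h$ is convex in $\ln x$, which gives the first of
$$2h(x)\le h(x/2)+h(2x),\qquad e^{-2h(x)}=\frac{a\,e^{-2a/(1+a)}}{x}\le\frac1{ex}.\tag{1}$$
The second holds because $ae^{-2a/(1+a)}$ increases on $[0,1]$.

The *radial map* $r\mapsto a(\lambda r)$ is increasing. It lies above the identity on $(0,r_*)$ and below it on $(r_*,\infty)$. For $\lambda>1$, its iterates converge to $r_*$ uniformly on compact subsets of $(0,\infty)$. Since $a'=(1-a^2)^2/(1+a^2)$, its slope at $r_*$ is then $1/(2\lambda-1)<1$.

For uniform $u$ let $\Phi(t)=\mathbb E\,e^{tu^Tv}$ and $A=\Phi'/\Phi$.

**Lemma A1.** For $t>0$ we have $0<A(t)<1$ and $0<A'(t)\le A(t)/t\le1/d$. Uniformly for $x$ in compact subsets of $[0,\infty)$,
$$\Phi(nx)=\frac{1+o(1)}{\sqrt{1+a(x)^2}}\,e^{n(x-h(x))},\qquad A(nx)\to a(x),\qquad nA'(nx)\to a'(x).$$

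*Proof.* The density of $y=u^Tv$ is $c_n(1-y^2)^{n/2-1}$ with $c_n\sim\sqrt{n/2\pi}$. The numbers $A(t)$ and $A'(t)$ are the mean and variance of $y$ after tilting by $e^{ty}$. The function $xy+\frac12\ln(1-y^2)$ is strictly concave, with second derivative $-(1+a^2)/(1-a^2)^2$ at its interior maximum. Laplace's method gives the three asymptotic formulas.

The product formula for Bessel functions (Olver et al., 2010, Eq. 10.21.15) gives $\Phi(t)=\prod_k(1+t^2/j_k^2)$, where the $j_k$ are the positive zeros of $J_{d/2-1}$. So $A(t)/t=\sum_k2/(j_k^2+t^2)$ decreases from $A'(0)=1/d$. This gives $A'\le A/t\le1/d$. ∎

Put $m(r)=N\Phi(\kappa r)=\mathbb EZ(\xi)$ and $\sigma(r)^2=N\Phi(2\kappa r)$. By Lemma A1 and (1), uniformly for $r\le2$,
$$\frac{m(r)}{e^{\kappa r}}\asymp Ne^{-nh(\lambda r)},\qquad\frac{\sigma(r)^2}{e^{2\kappa r}}\asymp Ne^{-nh(2\lambda r)},\qquad\frac{\sigma(r)^2}{m(r)^2}=O\Big(\frac{e^{nh(\lambda r/2)}}N\Big).\tag{2}$$

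We also need standard facts on random angles; see Cai et al. (2013) for finer results.

**Lemma A2.** At load $\alpha$, for fixed $\varphi\in(0,\pi/2)$, the following hold w.h.p.

(i) If $\sin\varphi<e^{-2\alpha}$, no two patterns are within angle $\varphi$. If $\sin\varphi>e^{-2\alpha}$, some two are.

(ii) If $\sin\varphi<e^{-3\alpha/2}$, no pattern has two others within angle $\varphi$.

(iii) If $\sin\varphi<e^{-\alpha}$, at most a fraction $e^{-cn}$ of the patterns have another within angle $\varphi$.

*Proof.* A cap of angle $\varphi$ has measure $P=(\sin\varphi)^{n+o(n)}$. The expected number of pairs, number of triples and fraction in question are at most $N^2P$, $N^3P^2$ and $NP$. Apply Markov's inequality. The events that pairs are close are pairwise independent, so Chebyshev's inequality gives a close pair when $N^2P\to\infty$. ∎

#### A.1.2 A Uniform Bound on the Fluctuation

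Let $R(\xi)=Z(\xi)-m(\|\xi\|)$ and $R_i=R-z_i$. For a smooth function $G$ write $[G]=\max_{k=0,1,2}\kappa^{-k}\|\nabla^kG(\xi)\|$.

**Lemma A3.** Let $L=(n+\ln N)^5$. With probability at least $1-e^{-n}/N$, for all $i$ and all $\|\xi\|\le2$,
$$[R_i]\le L\max\Big\{\sigma(r),\ \max_{j\ne i}z_j(\xi)\Big\},\qquad [R]\le2L\max\{\sigma(r),e^{\kappa r}\}.$$

*Proof.* Let $B$ be a power of two in $[1,2\sqrt Ne^{2\kappa}]$, and let $\pi(u)$ be a monomial of degree at most two in the coordinates of $u$. The function
$$g_\xi(u)=\pi(u)\min\{e^{\kappa u^T\xi},B\}$$
is bounded by $B$ and is $\kappa B$-Lipschitz in $\xi$. Take a $1/(\kappa N)$-net of the set $\{\xi:\|\xi\|\le2,\ \sigma(\|\xi\|)\le B\}$, with at most $(1+4\kappa N)^d$ points.

At a net point, $\sum_jg_\xi(u_j)$ has variance at most $B^2$. By Bernstein's inequality it deviates from its mean by more than $\ell B$ with probability at most $2e^{-\ell/2}$, for $\ell\ge3$. Take $\ell=(n+\ln N)^3$. There are $\exp O((n+\ln N)^2)$ choices of $B$, $\pi$ and net point. So with the stated probability all these deviations are at most $\ell B$. Passing from the net to the whole set costs $2B$. Removing the truncation from the mean costs at most $\sigma(r)^2/B\le B$.

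Given $i$ and $\xi$, let $B$ be the least power of two that is at least $\max\{\sigma(r),\max_{j\neq i}z_j\}$. The terms $j\ne i$ are then not truncated, and the term $i$ is at most $B$ in absolute value. Every entry of $\kappa^{-k}\nabla^kR_i$ is therefore at most $(\ell+4)B$ in absolute value. Since $2d(\ell+4)\le L$, the first bound follows. The second follows from $[z_i]\le e^{\kappa r}$. ∎

From now on we work on this event. Since $f=\kappa^{-1}\nabla\ln Z$, for every $i$ we have the exact identities
$$Zf=m\,A(\kappa r)\,v+z_iu_i+\kappa^{-1}\nabla R_i,\qquad Z=m+z_i+R_i.\tag{3}$$
Replacing $Z$ by $m$, or by $m+z_i$, replaces $f$ by
$$\bar f(\xi)=A(\kappa r)v,\qquad\text{or by}\qquad f_i=(1-\omega)u_i+\omega\bar f,\quad\omega=\frac m{m+z_i}.$$
The eigenvalues of $\nabla\bar f$ are $\kappa A'(\kappa r)$ and $A(\kappa r)/r$. Lemma A1 and differentiation give
$$\|\nabla\bar f\|\le\kappa/d,\qquad\nabla f_i=\kappa\omega(1-\omega)(\bar f-u_i)(\bar f-u_i)^T+\omega\nabla\bar f.\tag{4}$$
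Both choices $Z_0=m$ and $Z_0=m+z_i$ satisfy $[Z_0]=Z_0$. By the quotient rule, if $[Z-Z_0]\le\theta Z_0$ with $\theta\le1/2$, the replacement changes $f$ by $O(\theta)$ and $\nabla f$ by $O(\kappa\theta)$.

**Lemma A4.** The following approximations hold w.h.p., both for the maps and for their Jacobians.

(i) At load $\alpha>\alpha_1$, $f=\bar f+O(e^{-cn})$ on the unit ball.

(ii) If $N\le e^{\alpha_1n}$, there is a fixed $\delta_0>0$ such that, for all $i$, $f=f_i+O(e^{-cn})$ on $\|\xi-u_i\|\le\delta_0$.

*Proof.* (i) By (2), both $\sigma/m$ and $e^{\kappa r}/m$ are exponentially small for $r\le1$. Thus $[R]\le e^{-cn}m$.

(ii) By (2) and $h(2\lambda)>\alpha_1$, we have $\sigma\le e^{-cn}z_i$ in a fixed neighborhood of $u_i$. By Lemma A2(i) the least angle between patterns is bounded below, so also $z_j\le e^{-cn}z_i$ for $j\ne i$ in such a neighborhood. Thus $[R_i]\le e^{-cn}z_i$. ∎

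### A.2 Recall Below the Capacity

*Proof of Theorem 2.* Decreasing $\epsilon$ strengthens the claim. By Lemma A2(i) we may thus assume that $u_i\in C_i(2\epsilon)$ for all $i$. Then a ball of fixed radius around $u_i$ lies in $C_i(\epsilon)$. For a small fixed $\gamma>0$ with $[r_*-\gamma,r_*+\gamma]\subset(0,1)$, define the compact set
$$D_i=\{\xi\in C_i(\epsilon/2):\ |r-r_*|\le\gamma\}.$$

*• The pattern dominates the fluctuation on $D_i$.* By (2) and the definition of $b$, we have $\sigma(r_*)=e^{\kappa r_*b+o(n)}$. The exponents in (2) are continuous in $r$. So for small $\gamma$ we have $\sigma(r)\le e^{\kappa r(b+\epsilon/4)}$ whenever $|r-r_*|\le\gamma$. On $D_i$,
$$z_i\ge e^{\kappa r\epsilon/2}\max\Big\{e^{\kappa rb},\max_{j\ne i}z_j\Big\}.$$
Lemma A3 therefore gives $[R_i]\le e^{-cn}z_i$. With $g_i=\nabla R_i/(\kappa z_i)$, equation (3) becomes
$$Zf=m\,A(\kappa r)\,v+z_i\,(u_i+g_i),\qquad\|g_i\|+\|\nabla g_i\|\le e^{-cn}\quad\text{on }D_i.\tag{5}$$

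*• The set $D_i$ is invariant.* Both $v$ and $u_i+g_i$ lie in the convex cone $C_i(\epsilon/2)$. By (5), so does $f(\xi)$. By Lemma A4(i), $\|f(\xi)\|=a(\lambda r)+o(1)$. The radial map sends $[r_*-\gamma,r_*+\gamma]$ into its interior. Hence $f(D_i)\subset D_i$.

*• There is at most one fixed point in $D_i$.* At a fixed point, (5) reads $(Zr-mA)v=z_i(u_i+g_i)$. Since $u_i^Tv>0$, this forces
$$v=\frac{u_i+g_i(\xi)}{\|u_i+g_i(\xi)\|}.\tag{6}$$
So $\|v-u_i\|\le e^{-cn}$. Also $r=a(\lambda r)+o(1)$, so $r=r_*+o(1)$. All fixed points in $D_i$ thus lie in a ball of radius $o(1)$ around $r_*u_i$, and this ball is contained in $D_i$.

Let $\xi=rv$ and $\xi'=r'v'$ be two of them. By (5) and (6), $\|v-v'\|\le o(1)\|\xi-\xi'\|$. The Jacobian bound of Lemma A4(i) and Lemma A1 give
$$\|\xi-\xi'\|\le|A(\kappa r)-A(\kappa r')|+\|v-v'\|+o(1)\|\xi-\xi'\|\le\Big(\frac1{2\lambda-1}+o(1)\Big)\|\xi-\xi'\|.$$
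Hence $\xi=\xi'$.

A trajectory in $D_i$ has limit points in $D_i$, and these are fixed points. So $D_i$ contains exactly one fixed point $u_i^*$, which attracts all of $D_i$ and satisfies the stated estimates.

*• Every admissible query enters $D_i$.* Let $\xi\in C_i(\epsilon)$ with $\epsilon\le r\le2$. The last bound in (2) gives $\sigma\le e^{-cn}m$, because $h(\lambda r/2)\le\alpha_1<\alpha$. Moreover $z_j\le e^{-\kappa\epsilon^2}z_i$ for $j\ne i$. So $[R_i]\le e^{-cn}(m+z_i)$, and $f(\xi)=f_i(\xi)+O(e^{-cn})$.

The point $f_i(\xi)$ lies in $C_i(\epsilon)$ by convexity, and its norm is at least $u_i^Tf_i(\xi)\ge bA(\kappa\epsilon)\ge c$. From here on the trajectory is in the unit ball. By Lemma A4(i), each further update changes the direction by $O(e^{-cn})$ and changes the norm by the radial map, up to $o(1)$. After a bounded number of updates the state is in $D_i$. ∎

*Proof of Theorem 1(a).* For $\alpha_1<\alpha<\alpha_*$, apply Theorem 2 with $\epsilon$ small. The attracted set then contains a ball of fixed radius around $u_i$.

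For $\alpha<\alpha_1$, (2) gives $\omega\le m/z_i\le e^{-cn}$ on $\|\xi-u_i\|\le\delta$, if $\delta\le\delta_0$ is small. By (4) and Lemma A4(ii), on this ball $f=u_i+O(e^{-cn})$ and $\nabla f=O(e^{-cn})$. Banach's fixed point theorem finishes the proof. ∎

### A.3 No Recall Above the Capacity

We prove Theorem 1(b). Let $\alpha>\alpha_*$, so that Lemma A4(i) applies.

Suppose first that $\lambda\le1$. By (4), $\|\nabla f\|\le1-1/d+O(e^{-cn})<1$ on the unit ball, so there is only one fixed point. Any two recalled patterns are then within distance $1/2$. The expected number of such pairs is $o(N^2)$, so w.h.p. only $o(N)$ patterns are recalled.

Now let $\lambda>1$. By Lemma A1 there are $r_n\to r_*$ with $A(\kappa r_n)=r_n$. In this section put $t=\kappa r_n$, $\sigma=\sigma(r_n)$ and $\nu=\sigma/m(r_n)$. Since $\alpha>\max\{h(\lambda),h(2s)\}$, (2) gives
$$e^{-O(n)}\le\nu\le e^{-cn},\qquad e^t/\sigma\le e^{-cn}.$$
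On the unit sphere define the random field
$$Y(v)=\sigma^{-1}\sum_{j=2}^N\big(e^{tu_j^Tv}-\Phi(t)\big).$$
It is independent of $u_1$, and its law is invariant under orthogonal maps. Put $\tau=e^{-c_0n}$, where $c_0>0$ is a sufficiently small constant. In particular we require $e^t/\sigma\le\sqrt\tau$ and $\tau N\to\infty$.

The first lemma shows that the dynamics climbs $Y$, a field that carries no information about $u_1$.

**Lemma A5.** W.h.p., whenever a unit query $v$ converges to a point with direction $v^*$, we have $Y(v^*)\ge Y(v)-\tau$.

*Proof.* By Lemmas A1 and A3 and the continuity of the exponents in (2), there is $\gamma>0$ such that
$$[R]\le\nu^{3/4}m(r)\quad\text{and}\quad\kappa A'(\kappa r)\le1-c\qquad\text{for }|r-r_*|\le\gamma.$$
The trajectory enters this range after a bounded number of updates. There,
$$\big|\|f(\xi)\|-r_n\big|\le(1-c)|r-r_n|+O(\nu^{3/4}).$$
So from some time $T=O(n)$ on, it stays in a shell $|r-r_n|=O(\nu^{3/4})$. By Lemma A4(i), its direction at time $T$ is $v_T=v+O(e^{-cn})$.

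For a unit vector $w$ and $r$ in this shell, write
$$-\kappa\mathrm E(rw)=\big(\ln m(r)-\kappa r^2/2\big)+\ln\big(1+R(rw)/m(r)\big).$$
The first term is stationary at $r_n$ and has second derivative $O(\kappa)$. The ratio $R/m$ is at most $\nu^{3/4}$ in absolute value, and its gradient is at most $2\kappa\nu^{3/4}$ in norm. With $\tilde Y(w)=R(r_nw)/\sigma$ we obtain
$$-\kappa\mathrm E(rw)=\text{const}+\nu\tilde Y(w)+O(\kappa\nu^{3/2}).$$
The energy does not increase, so $\tilde Y(v^*)\ge\tilde Y(v_T)-O(\kappa\nu^{1/2})$. By Lemma A3, $\tilde Y$ is $2\kappa L$-Lipschitz in the angle, so $\tilde Y(v_T)=\tilde Y(v)+O(e^{-cn})$. Finally $|\tilde Y-Y|\le e^t/\sigma$. All these errors are exponentially small, and their sum is at most $\tau$ if $c_0$ is small. ∎

The second lemma excludes near ties between maxima. For Gaussian maxima, related anti-concentration bounds are due to Chernozhukov et al. (2015). Our field is not Gaussian, and we argue directly by adding a few fresh patterns.

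**Lemma A6.** Let $U_0,U_1$ be nonempty deterministic compact subsets of the sphere, at distance at least a fixed $\rho>0$. Then
$$\Pr\Big(\big|\max_{U_0}Y-\max_{U_1}Y\big|\le\tau\Big)=O(L\sqrt\tau).$$

*Proof.* Let $F(Y)=\max_{U_0\cup U_1}Y$. Let $Y'$ be a sum of $k=\lceil\tau N\rceil$ new independent copies of the summands of $Y$. We bound $\Delta=\mathbb EF(Y+Y')-\mathbb EF(Y)$ from both sides.

The average of all $N-1+k$ summands is the mean of the averages over subsets of size $N-1$. Since $F$ is convex and positively homogeneous, $\Delta\le\frac k{N-1}\mathbb EF(Y)$. We always have $|Y|\le N$, and $|Y|\le2L+1$ on the event of Lemma A3. Hence $\mathbb EF(Y)\le2L+2$ and $\Delta=O(L\tau)$.

Next condition on $Y$. Jensen's inequality gives $\mathbb E[F(Y+Y')\mid Y]\ge F(Y)$. On the event of a near tie, take maximizers $v_0\in U_0$ and $v_1\in U_1$, and put $X=Y'(v_0)-Y'(v_1)$. Then
$$\mathbb E[F(Y+Y')\mid Y]\ge F(Y)-\tau+\mathbb E\max\{Y'(v_0),Y'(v_1)\}=F(Y)-\tau+\tfrac12\mathbb E|X|.$$
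Here $X$ is a sum of $k$ independent centered terms, each bounded by $e^t/\sigma\le\sqrt\tau$. Since $\|v_0+v_1\|\le\sqrt{4-\rho^2}$, Lemma A1 shows that its variance is
$$V=\frac{2k}N\Big(1-\frac{\Phi(t\|v_0+v_1\|)}{\Phi(2t)}\Big)=(2+o(1))\tau.$$
Thus $\mathbb EX^4\le3V^2+\tau V\le4V^2$. Hölder's inequality gives $\mathbb E|X|\ge V^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt\tau/2$. Therefore $\Delta\ge(\sqrt\tau/4-\tau)\Pr(\text{near tie})$, and the two bounds on $\Delta$ give the claim. ∎

*Proof of Theorem 1(b) for $\lambda>1$.* Condition on $u_1$. Choose unit vectors $w_1=u_1,w_2,\dots,w_d$ with all pairwise distances equal to $3\delta/4$. They exist because the required Gram matrix is positive definite. Let $U_k$ be the set of unit vectors within distance $\delta/4$ of $w_k$, and let $H_k=\max_{U_k}Y$.

The sets $U_k$ are at least $\delta/4$ apart, and all lie within distance $\delta$ of $u_1$. Every permutation of the $w_k$ is induced by an orthogonal map, so the $H_k$ are exchangeable.

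If $u_1$ is $(\delta,\delta/4)$-recalled, every query in $\bigcup_kU_k$ converges to a point with direction in $U_1$. On the event of Lemma A5 this implies $H_1\ge\max_kH_k-\tau$. Then either $H_1$ is the strict maximum, which has probability at most $1/d$, or $|H_1-H_k|\le\tau$ for some $k\ne1$. By Lemma A6,
$$\Pr(u_1\text{ is recalled})\le1/d+O(dL\sqrt\tau)+o(1)\to0.$$
Symmetry among the patterns and Markov's inequality complete the proof. ∎

### A.4 Spheres Inside the Basins

*Proof of Theorem 3.* The cones $C_i(\epsilon)$ meet only at the origin. By Theorem 2, it suffices to place $S_i$ in $C_i(\epsilon)\cap\{\epsilon\le r\le2\}$ for some fixed $\epsilon>0$, so that it contains $u_i$ and $r_*u_i$ with a fixed margin. Since $\alpha>h(4/3)>\ln2$, we have $\psi(k)<\pi/12$ for $k\ge1$.

We use one observation twice. Suppose that $\cos\psi>b$ and $\varphi>2\psi$. If $v$ is within angle $\psi$ of $u_i$, and $u_j$ is at angle more than $\varphi$ from $u_i$, then
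$$u_i^Tv-\max\{b,u_j^Tv\}\ge\cos\psi-\max\{b,\cos(\varphi-\psi)\}>0.\tag{7}$$

*• Part (a).* Choose $\psi<\psi(1)$ with $\sin\psi>1-r_*$, and an acute $\varphi>2\psi$ with $\sin\varphi<e^{-\alpha}$. By Lemma A2(iii), all but a fraction $e^{-cn}$ of the patterns have no neighbor within angle $\varphi$. Give each of these the centered sphere of radius $\sin\psi$. It contains $r_*u_i$ in its interior, and its points are within angle $\psi$ of $u_i$, so (7) applies. Give the remaining patterns small centered spheres inside their own cones.

*• Part (b).* Choose $\psi_+<\psi(2)$ and $\psi_-<\psi(3/2)$ with $\psi_+\le\psi_-$ and
$$\Theta:=\tan(\psi_+/2)\tan(\psi_-/2)>\chi^2.$$
By Lemma A2 there are fixed acute angles $\varphi_\pm>2\psi_\pm$ such that w.h.p. each pattern has no neighbor within angle $\varphi_+$ and at most one within angle $\varphi_-$.

Put $\theta_1=(\psi_--\psi_+)/2$ and $\theta_2=(\psi_-+\psi_+)/2$. Obtain the unit vector $w$ by turning $u_i$ through the angle $\theta_1$ directly away from this one neighbor, or in any direction if there is none. Let $S_i$ have center $\sqrt{r_*}\,w/\cos\theta_2$ and radius $\sqrt{r_*}\tan\theta_2$. Its points have norm in $[c,2]$. Their directions $v$ are within angle $\theta_2$ of $w$, hence within $\psi_-$ of $u_i$.

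Inequality (7) handles $b$ and all patterns beyond angle $\varphi_-$. For a neighbor $u_j$ at angle $\varphi\in(\varphi_+,\varphi_-]$, the vector $w$ makes the angle $\varphi/2+\theta_1$ with the bisecting hyperplane. Therefore
$$(u_i-u_j)^Tv\ge2\sin(\varphi/2)\sin(\varphi/2-\psi_+)\ge c.$$
So $S_i\subset C_i(\epsilon)$ for a fixed $\epsilon$.

For $y>0$, the point $yu_i$ is interior to $S_i$ exactly when
$$\frac{y+r_*/y}{2\sqrt{r_*}}<\frac{\cos\theta_1}{\cos\theta_2}=\frac{1+\Theta}{1-\Theta}.$$
For both $y=1$ and $y=r_*$, the left side equals $(1+\chi^2)/(1-\chi^2)$. So both points are interior, with a fixed margin.

*• Large $\lambda$.* Let $\alpha\le\alpha_*-1/\lambda$. Then $1-b\ge1/(2\lambda^2)$, so $\arccos b\ge1/\lambda$. As $\lambda\to\infty$ we have $e^{-2\alpha}\ge e^{-2\alpha_*}\sim1/(2e\lambda)$. Hence eventually $\psi(1)\ge\psi(3/2)\ge1/\lambda$, and $\psi(2)\ge(1-o(1))/(4e\lambda)$. Condition (a) follows from $1-r_*\sim1/(2\lambda)$. The product in (b) is at least $(1-o(1))/(16e\lambda^2)$, which exceeds $\chi^2\sim1/(64\lambda^2)$. ∎

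### A.5 The Capacity with Centered Spheres

Put $\mu=m(1)e^{-\kappa}$. By Lemma A1 and the definition of $N_c$,
$$e\,\kappa(1-q)^2\mu=(1+o(1))\,N/N_c.\tag{8}$$

*Proof of Theorem 4(a).* Let $S_i$ be the centered sphere of radius $\rho=1/(\kappa(1-q))$. These spheres are w.h.p. disjoint, by Lemma A2(i). On $S_i$ we have $\|\bar f-u_i\|=1-q+o(1)$. Since $\nabla\ln(m/z_i)=\kappa(\bar f-u_i)$, (8) gives
$$\omega\le\frac m{z_i}\le\mu\,e^{1+o(1)}\le\frac{1-\eta+o(1)}{\kappa(1-q)^2}.$$
By (4) and Lemma A4(ii), on $S_i$,
$$\|f-u_i\|\le(1-\eta+o(1))\rho,\qquad\|\nabla f\|\le1-\eta+o(1).$$
So $f$ is a contraction of $S_i$ into itself, and Banach's theorem applies. ∎

*Proof of Theorem 4(b).* By passing to subsequences, assume that $(\ln N)/n\to\alpha\in[\alpha_1,\infty]$. Fix $r_0\in(r_*,1)$. We show that w.h.p. no fixed point $\xi=rv$ has $r\in[r_0,1]$.

Let $u_i$ be the pattern closest to $v$. Taking the inner product of (3) with $v$ at a fixed point gives
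$$r-A(\kappa r)\le(1-r)\frac{e^{\kappa r}}{m(r)}+\frac{2[R_i]}{m(r)}.\tag{9}$$
Put $y=\kappa(1-A(\kappa))(1-r)$. Convexity of $\ln\Phi$ gives $e^{\kappa r}/m(r)\le e^{-y}/\mu$.

The last term in (9) is $o(1)$. By Lemma A3 it suffices to bound $L\sigma/m$ and $Lz_j/m$ for $j\ne i$. The first tends to zero by (2), since $h(\lambda/2)<\alpha_1$. For the second there are two cases.

- If $\alpha>\alpha_1$, then $Lz_j/m\le L/\mu\to0$.
- If $\alpha=\alpha_1$, then $1/\mu=O(n)$ by (8), and the least angle between patterns is bounded below. Each $u_j$ with $j\ne i$ is at least half that angle from $v$, so $z_j\le e^{-cn}e^{\kappa r}$.

Now (8) and (9) give
$$r-a(\lambda r)\le\frac{1-q}{1+\eta}\,y\,e^{1-y}+o(1).$$
If $1-r\le n^{-1/2}$, the left side tends to $1-q$, which is impossible because $ye^{1-y}\le1$. If $1-r>n^{-1/2}$, the right side tends to zero, while the left side is bounded below by a positive constant on $[r_0,1]$. Since $r_0>r_*$ was arbitrary, every fixed point has norm at most $r_*+o(1)$.

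Finally, $e^{-2\alpha_1}<1-r_*$. This is trivial for $\lambda\le1$. For $\lambda>1$, (1) gives
$$e^{-2\alpha_1}\le\frac1{e\lambda}<\frac1{2\lambda}<1-r_*.$$
Choose an acute $\varphi$ and $r_0>r_*$ with $e^{-2\alpha_1}<\sin\varphi<1-r_0$. By Lemma A2(i), w.h.p. two of the first $\lceil N_c\rceil$ patterns are within angle $\varphi$. If their centered spheres are disjoint, one of them has radius at most $\sin(\varphi/2)<1-r_0$. All its points have norm greater than $r_0$, so it contains no fixed point. ∎
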